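# Kinked Utility and the Envelope Theorem for Almost Every Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the value function of the one-sector growth model inherits the kinks of a concave utility function. Under the Inada condition at zero, for almost every discount factor it does not. The value function is $C^1$ if the technology is smooth and concave, and Clarke regular for a wide class of smooth nonconcave technologies. For the AK technology we determine the exceptional discount factors exactly, and relate them to Rajchman's H-sets.

## 1 Introduction

Consider a planner who maximizes $\sum_t\delta^tu(c_t)$ subject to $c_t+k_{t+1}=F(k_t)$, and let $V_\delta$ be the value function. If $u$ and $F$ are concave and differentiable, the envelope theorem of Benveniste and Scheinkman [3] gives
$$V_\delta'(k_0)=F'(k_0)u'(c_0).$$
If $u$ has kinks, the usual argument yields only an inclusion between Clarke differentials:
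$$\partial^\circ V_\delta(k_0)\subset F'(k_0)\,\partial^\circ u(c_0).\tag{1}$$
Inclusions of this type are the subject of Mordukhovich and Sagara [11] and Hosoya [9]. The applications proposed in [9] are a growth model with nondifferentiable concave data, and one in which government expenditure makes $F$ nonconcave.

However, (1) does not say whether its left-hand side really contains more than one point. **Does the value function inherit the kinks of the utility function?** Kinks of a concave $F$ are always inherited. So are kinks of $u$ in the one-period problem, whose value is $u\circ F$. One might therefore expect the answer to be yes.

We show that, with an infinite horizon, the answer is almost always no. Let $u$ be any increasing concave function with infinite slope at zero. It may be piecewise linear, or have a dense set of kinks. For every $C^1$ concave technology, $V_\delta$ is $C^1$ outside a null and meager set of discount factors. Our main result, Theorem 2, also covers nonconcave technologies, for which the conclusion is Clarke regularity together with exact formulas for the one-sided derivatives. Unbounded utility, perpetual growth and extinction are all allowed.

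We then identify the exceptions in two standard cases. In the concave model with a positive steady state, only a kink at steady-state consumption matters (Theorem 3). For $F(k)=Ak$, the answer is arithmetic (Theorem 4). For example, there is a piecewise linear $u$ for which $V_\delta$ is $C^1$ when $\log(\delta A)$ is irrational, and has kinks when it is a nonzero rational. For another $u$, the exceptional set has Hausdorff dimension one.

The discrete-time differentiability theorems that we know for this model start from a differentiable utility function. This is so for the nonconcave theory of Dechert and Nishimura [6], Amir, Mirman and Perkins [1], and Askri and Le Van [2]. It is also so for Rincón-Zapatero and Santos [13], who handle boundary solutions by following the envelope relation along the whole optimal path. Marimon and Werner [10] study the link between the Euler and Bellman equations when differentiability fails.

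The closest results on the disappearance of kinks are in continuous time. Bian, Miao and Zheng [4] obtain smooth value functions for nonsmooth utilities in a model with Brownian noise. Hosoya [8] obtains a differentiable value function for a particular nonsmooth fiscal rule. Xu and Yi [15, Theorem 5.1] show that a cap on consumption can produce a kink only at a stationary level of wealth, which resembles our Theorem 3. We know of no earlier result for generic discount factors.

Section 2 fixes terminology and states a proposition on null sets. Section 3 contains the theorems and their applications, and Section 4 concludes. The four auxiliary propositions are proved in the appendix.

## 2 Definitions and Preliminary Results

### 2.1 Clarke Differentials and Kinks

Let $f$ be locally Lipschitz on an open interval, and put
$$f^\circ(x;v)=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+tv)-f(y)}{t}.$$
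The **Clarke differential** is the interval $\partial^\circ f(x)=[-f^\circ(x;-1),f^\circ(x;1)]$. By Theorem 2.5.1 of Clarke [5], it is the convex hull of all limits $\lim f'(x_n)$, where $x_n\to x$ and $f$ is differentiable at $x_n$. In particular, each endpoint is such a limit.

The function $f$ is **regular** at $x$ if its one-sided derivatives exist and $\partial^\circ f(x)=[f'_-(x),f'_+(x)]$. It is **strongly differentiable** at $x$ if $\partial^\circ f(x)$ is a singleton.

Suppose that $f$ is concave. Its supergradients at $x$ form the interval $[f'_+(x),f'_-(x)]$, and $x$ is a **kink** if this interval is nondegenerate. The function $f'_+$ is lower semicontinuous, $f'_-$ is upper semicontinuous, and $f'_-(x)=\lim_{y\uparrow x}f'_+(y)$. A concave function is regular exactly at the points that are not kinks, and it is $C^1$ if it has no kinks.

### 2.2 Small Sets

We call a subset of $\mathbb R$ **thin** if it is covered by countably many compact sets of Lebesgue measure zero. Thin sets are null and meager.

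A set $H\subset\mathbb R/\mathbb Z$ is an **H-set** if there are positive integers $n_1<n_2<\cdots$ and a nonempty open arc that contains no point $n_jx$ with $x\in H$. Rajchman [12] introduced these sets in the uniqueness theory of trigonometric series.

The next proposition says that a slowly perturbed arithmetic progression can seldom stay away from a given unbounded set. For a function on $\Theta\subset\mathbb R$, $\operatorname{Var}$ denotes total variation, computed over finite increasing sequences in $\Theta$.

**Proposition 1.** Let $0<a<b$ and $\Theta\subset[a,b]$. Let $r_t:\Theta\to\mathbb R$, $t\ge0$, be functions of bounded variation with $\sup|r_t|\to0$ and $\operatorname{Var}r_t\to0$. Put
$$x_t(\theta)=t\theta+\sum_{j=0}^tr_j(\theta).$$
Suppose that there are $\varepsilon>0$ and a set $S\subset\mathbb R$, unbounded above, such that $|x_t(\theta)-s|\ge\varepsilon$ for all $t\ge0$, $\theta\in\Theta$ and $s\in S$. Then the closure of $\Theta$ has measure zero.

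## 3 Main Result

### 3.1 The Model

For $\delta\in(0,1)$ and $k_0>0$, the problem is
$$\max\ \sum_{t=0}^\infty\delta^tu(c_t)\quad\text{subject to}\quad c_t=F(k_t)-k_{t+1}\ge0,\quad k_{t+1}\ge0.\tag{2}$$
The following assumptions are in force throughout.

- **(U)** $u:[0,\infty)\to\mathbb R\cup\{-\infty\}$ is continuous, concave and strictly increasing, and $u'_+(c)\to\infty$ as $c\downarrow0$.
- **(F)** $F:[0,\infty)\to[0,\infty)$ is continuous, $F(0)=0$, and $F$ is $C^1$ with $F'>0$ on $(0,\infty)$.
- **(B$_0$)** Either $F'(k)\to\infty$ as $k\downarrow0$, or $\log F'$ has bounded variation on some interval $N_0=(0,a)$.
- **(B$_\infty$)** Either $F(k)\le k$ for all large $k$, or $\log F'$ has bounded variation on some interval $N_\infty=(a,\infty)$.

If the second alternative holds at the end $\omega\in\{0,\infty\}$, then $A_\omega=\lim_{k\to\omega}F'(k)$ exists in $(0,\infty)$.

Every concave $F$ satisfying (F) also satisfies (B$_0$) and (B$_\infty$), because $\log F'$ is then monotone. The two conditions place no restriction on $F$ over compact subsets of $(0,\infty)$.

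We call $\delta$ **admissible** if, for all $k>0$,
$$\sum_{t=0}^\infty\delta^t\max\{u(F^{t+1}(k)),0\}<\infty\quad\text{and}\quad V_\delta(k)>-\infty.$$
Here $F^t$ is the $t$-th iterate of $F$, and $V_\delta(k)$ is the supremum in (2) for $k_0=k$. Every $\delta$ is admissible if $u$ is bounded. The same holds if $F(k)>k$ for small $k$ and $F(k)\le k$ for large $k$.

Only admissible discount factors are considered below, and we drop the subscript of $V_\delta$ when $\delta$ is fixed. A **solution** is an optimal path $\mathbf k=(k_t)$ with $k_0>0$, and $(c_t)$ denotes its consumption.

The first two propositions on this model adapt the standard compactness and lattice arguments of [1, 6] to a utility function that need not be differentiable or strictly concave.

**Proposition 2.**

1. Every $k>0$ is the initial value of a solution. Along every solution, $c_t>0$ and $k_t>0$, and every tail is a solution.
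2. If the initial values of a sequence of solutions converge to $k>0$, then a subsequence converges coordinatewise to a solution from $k$.
3. On each compact interval in $(0,\infty)$, the difference quotients of $V$ lie between two positive constants.
4. The coordinatewise maximum and minimum of two solutions are solutions. Every $k>0$ is the initial value of a solution that is monotone in $t$.

**Proposition 3.** Let $\delta<\delta'$, and let $\mathbf k$ and $\mathbf k'$ be solutions for $\delta$ and $\delta'$, respectively. Let $J\subset(0,\infty)$ be an interval and $q\in\mathbb R$. Suppose that $k_0$ is the unique maximizer of $V_\delta(x)-qx$ on $J$, and that $k_0'$ maximizes $V_{\delta'}(x)-qx$ on $J$. Then $k_t\le k'_t$ for all $t$.

A marginal unit of initial capital can be consumed at any date. Accordingly, for a solution $\mathbf k$ we define
$$P_t=\delta^t\prod_{s=0}^tF'(k_s),\qquad \alpha(\mathbf k)=\sup_{t\ge0}P_tu'_+(c_t),\qquad \beta(\mathbf k)=\inf_{t\ge0}P_tu'_-(c_t).$$
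Thus $\alpha(\mathbf k)\le q\le\beta(\mathbf k)$ if and only if $q/P_t$ is a supergradient of $u$ at $c_t$ for every $t$. In concave models these are the familiar support prices; see Weitzman [14]. For $n\ge1$, the tail $\mathbf k^{(n)}=(k_{n+t})_{t\geq 0}$ satisfies
$$\alpha(\mathbf k^{(n)})\le\frac{\alpha(\mathbf k)}{\delta P_{n-1}},\qquad\beta(\mathbf k^{(n)})\ge\frac{\beta(\mathbf k)}{\delta P_{n-1}}.\tag{3}$$

**Proposition 4.** Every solution satisfies
$$\alpha(\mathbf k)\le\liminf_{h\downarrow0}\frac{V(k_0+h)-V(k_0)}h,\qquad\limsup_{h\downarrow0}\frac{V(k_0)-V(k_0-h)}h\le\beta(\mathbf k).$$
Both $\alpha(\mathbf k)$ and $\beta(\mathbf k)$ lie in $(0,\infty)$. If $k_t=k_{t+1}$ for some $t$, then $\delta F'(k_t)=1$.

### 3.2 The Result

For comparison, we state the theorem of Benveniste and Scheinkman [3] for this model.

**Theorem 1.** If $F$ is concave and $u$ is $C^1$ on $(0,\infty)$, then $V_\delta$ is $C^1$ on $(0,\infty)$, and $V_\delta'(k_0)=F'(k_0)u'(c_0)$ for every solution.

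The nonsmooth theorems of [9, 11] replace differentiability by regularity of the return function, which here is $u(F(x)-y)$. This hypothesis fails whenever consumption is at a kink of $u$. (Proposition 7 of [9] asserts that concave functions are regular, but $-|x|$ is a counterexample. For concave $F$, inclusion (1) is nevertheless true, by the terms $t=0$ in Proposition 4.)

The next theorem shows that the value function is almost always regular even though the return function is not.

**Theorem 2.** There is a thin set $E\subset(0,1)$, depending only on $u$ and $F$, such that the following statements hold for every admissible $\delta\notin E$ and every $k>0$.

i) $V_\delta$ is regular at $k$, and
$$(V_\delta)'_+(k)=\max_{\mathbf k}\alpha(\mathbf k),\qquad(V_\delta)'_-(k)=\min_{\mathbf k}\beta(\mathbf k),$$
where $\mathbf k$ ranges over the solutions from $k$.

ii) If the solution from $k$ is unique, then $V_\delta$ is strongly differentiable at $k$.

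If the first alternatives of (B$_0$) and (B$_\infty$) both hold, then $E$ can be taken countable.

Call a solution **locked** if $\alpha(\mathbf k)<\beta(\mathbf k)$. Along a locked solution, consumption is at a kink of $u$ in every period. We will take
$$E=\{\delta\text{ admissible}\mid\text{there is a monotone locked solution for }\delta\}.$$
The first of three lemmas explains this choice.

**Lemma 1.** If $\delta\notin E$, then i) and ii) hold.

**Proof.** Choose differentiability points $x_n\to k$ with $V'(x_n)\to V^\circ(k;1)$, and monotone solutions $\mathbf k^n$ from $x_n$. By Proposition 2, we may assume that they converge to a monotone solution $\mathbf k$ from $k$.

Proposition 4 gives $V'(x_n)\le P^n_tu'_-(c^n_t)$ for every $t$. Since $u'_-$ is upper semicontinuous, $V^\circ(k;1)\le\beta(\mathbf k)$. Since $\mathbf k$ is not locked,
$$V^\circ(k;1)\le\beta(\mathbf k)\le\alpha(\mathbf k)\le\liminf_{h\downarrow0}\frac{V(k+h)-V(k)}h.$$
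The corresponding upper limit is at most $V^\circ(k;1)$. Hence $V'_+(k)$ exists, and
$$V'_+(k)=V^\circ(k;1)=\alpha(\mathbf k)=\beta(\mathbf k).$$
By Proposition 4, no solution from $k$ has a larger $\alpha$.

The symmetric argument, using the lower semicontinuity of $u'_+$, gives a solution $\tilde{\mathbf k}$ from $k$ with
$$V'_-(k)=-V^\circ(k;-1)=\alpha(\tilde{\mathbf k})=\beta(\tilde{\mathbf k}),$$
and no solution from $k$ has a smaller $\beta$. This proves i). If the solution is unique, then $\mathbf k=\tilde{\mathbf k}$, and ii) follows. ∎

It remains to show that $E$ is small. We first examine where a locked solution can go.

**Lemma 2.** Let $\mathbf k$ be a monotone locked solution with limit $\omega\in[0,\infty]$.

1. If $0<\omega<\infty$, then $\delta F'(\omega)=1$, and $F(\omega)-\omega$ is a kink of $u$.
2. If $\omega=0$, then the first alternative of (B$_0$) fails, and $\delta A_0\le1$.
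3. If $\omega=\infty$, then the first alternative of (B$_\infty$) fails, and $\delta A_\infty\ge1$. If $\delta A_\infty>1$, then $u'_+(c)\to0$ as $c\to\infty$.

**Proof.** Write $\alpha,\beta$ for $\alpha(\mathbf k),\beta(\mathbf k)$, and note that $P_t/P_{t-1}=\delta F'(k_t)$.

In case 1, the tails of $\mathbf k$ converge to the constant path at $\omega$, which is therefore a solution. Hence $c^*=F(\omega)-\omega>0$, and $\delta F'(\omega)=1$ by Proposition 4. We have $c_t\to c^*$ and $u'_-(c_t)/u'_+(c_t)\ge\beta/\alpha$. By semicontinuity, $u'_-(c^*)/u'_+(c^*)\ge\beta/\alpha>1$.

In case 2, $c_t\to0$, so $P_t\le\alpha/u'_+(c_t)\to0$. This excludes both $F'(k_t)\to\infty$ and $\delta A_0>1$.

In case 3, the first alternative fails because it makes every feasible path bounded. Suppose that $\delta A_\infty<1$. Then $u'_-(c_t)\ge\beta/P_t\to\infty$, so $c_t\to0$ and $V(k_t)\to u(0)/(1-\delta)$. This is impossible, since
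$$V(k_t)\ge V(k_0)>V(k_0/2)\ge u(0)/(1-\delta).$$
Finally, if $\delta A_\infty>1$, then $u'_+(c_t)\le\alpha/P_t\to0$. ∎

The limits $0$ and $\infty$ are the difficult cases. The initial value of a locked solution is unknown and changes with $\delta$, and solutions need not depend continuously on $\delta$. The next lemma shows that locking, which is only a first-order property, produces an actual concave corner of $V$. Proposition 3 will then order the resulting solutions by their discount factors. The distortion estimate (4) is the one that Denjoy [7] used for circle diffeomorphisms.

**Lemma 3.** Let $\mathbf k$ be a monotone locked solution with limit $\omega\in\{0,\infty\}$, and suppose that $\delta A_\omega\ne1$. For every sufficiently large $n$, there are a neighborhood $J$ of $k_n$ and numbers $0<q_1<q_2$ such that $k_n$ maximizes $V(x)-qx$ on $J$ for all $q\in[q_1,q_2]$.

**Proof.** Choose $\eta>0$ with $e^{2\eta}<\beta(\mathbf k)/\alpha(\mathbf k)$. By Proposition 4, $k_t\ne k_{t+1}$ for large $t$. Take $n$ so large that the path is strictly monotone from date $n-1$ on, and the variation of $\log F'$ between $k_{n-1}$ and $\omega$ is at most $\eta$.

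Renumber the dates so that $n$ becomes $0$, and let $P_t,\alpha,\beta$ refer to the tail starting at this date. By (3), the numbers $q_1=e^\eta\alpha$ and $q_2=e^{-\eta}\beta$ satisfy $q_1<q_2$. Let $J$ be the interval between $k_{-1}$ and $k_1$. Fix $y\in J\setminus\{k_0\}$ and $q\in[q_1,q_2]$.

*Step 1: an interlacing solution.* The point $y$ lies between $k_0$ and $k_\sigma$ for some $\sigma\in\{-1,1\}$. Let $I_t$ be the closed interval between $k_t$ and $k_{t+\sigma}$. The left endpoints of the $I_t$ form a solution, and so do the right endpoints. Take any solution from $y$, form its maximum with the former, and then the minimum with the latter. By Proposition 2, this gives a solution $(y_t)$ from $y$ with $y_t\in I_t$ for all $t$.

The intervals $I_t$ have disjoint interiors. Hence, with $R_t=\prod_{s=0}^{t-1}F'(k_s)$,
$$e^{-\eta}R_t\le\prod_{s=0}^{t-1}F'(\xi_s)\le e^\eta R_t\qquad\text{whenever }\xi_s\in I_s\text{ for all }s<t.\tag{4}$$

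*Step 2: a telescoping bound.* Choose $\xi_t\in I_t$ with $F(y_t)-F(k_t)=F'(\xi_t)(y_t-k_t)$. Put
$$Q_t=\prod_{s=0}^{t-1}F'(\xi_s),\qquad z_t=\frac{y_t-k_t}{Q_t}.$$
The consumption $b_t=F(y_t)-y_{t+1}$ satisfies $b_t-c_t=Q_{t+1}(z_t-z_{t+1})$. By (4), the number $q/(\delta^tQ_{t+1})$ lies in $[\alpha/P_t,\beta/P_t]$, so it is a supergradient of $u$ at $c_t$. Therefore
$$\sum_{t=0}^{T-1}\delta^t\big(u(b_t)-u(c_t)\big)\le q\sum_{t=0}^{T-1}(z_t-z_{t+1})=q(y-k_0)-qz_T.$$
The left-hand side converges to $V(y)-V(k_0)$. It thus suffices to prove that $\limsup_Tz_T\ge0$.

*Step 3: the boundary term.* If $y>k_0$, then $z_T\ge0$ for all $T$. Suppose that $y<k_0$, so that $k_t$ is the right endpoint of $I_t$. By (4), $|z_T|\le e^\eta|I_T|/R_T$. The numbers $|I_T|/R_T$ are positive, so it is enough to show that their infimum $m$ is zero.

Suppose that $m>0$. Define
$$\hat k_0=k_0-me^{-\eta},\qquad\hat k_{t+1}=F(\hat k_t)-c_t.$$
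If $\hat k_s\in I_s$ for all $s<t$, then the mean value theorem and (4) give
$$0<k_t-\hat k_t\le mR_t\le|I_t|.$$
By induction, $\hat k_t\in I_t$ for all $t$. The consumption stream $(c_t)$ is therefore feasible from $\hat k_0<k_0$. This contradicts the strict monotonicity of $V$. ∎

**Proof of Theorem 2.** By Lemma 1, only the size of $E$ is in question.

Consider first those $\delta$ that have a monotone locked solution with limit $\omega\in(0,\infty)$. By Lemma 2, $\delta=1/F'(\omega)$, and $\omega$ solves $F(k)-k=c$ for some kink $c$ of $u$. This solution is isolated, because $F'(\omega)>1$. Since $u$ has countably many kinks, there are countably many such $\delta$. If both first alternatives hold, Lemma 2 excludes the other limits. This proves the last assertion of the theorem.

Now fix an end $\omega\in\{0,\infty\}$ at which the second alternative holds, and write $A=A_\omega$. Fix a compact interval $J\subset N_\omega$ with rational endpoints, and rationals $0<q_1<q_2$. Let $E'$ be the set of admissible $\delta\ne1/A$ that have a monotone solution $\mathbf k(\delta)$ with the following properties:

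- $k_t(\delta)\to\omega$;
- $k_0(\delta)$ is interior to $J$, and maximizes $V_\delta(x)-qx$ on $J$ for all $q\in[q_1,q_2]$.

By Lemmas 2 and 3, the countably many sets $E'$ cover $E$ up to a countable set. It therefore suffices to prove that $E'\cap[\delta_1,\delta_2]$ has null closure whenever $\delta_1<\delta_2$ belong to $E'$.

Choose one solution $\mathbf k(\delta)$ for each $\delta\in E'$, and put
$$q=\sqrt{q_1q_2},\qquad\varepsilon=\tfrac12\log(q_2/q_1).$$
Since $q_1<q<q_2$, the point $k_0(\delta)$ is the unique maximizer of $V_\delta(x)-qx$ on $J$. By Proposition 3, each $k_t(\delta)$ is nondecreasing in $\delta\in E'$.

Proposition 4 gives $\alpha(\mathbf k(\delta))\le q_1$ and $\beta(\mathbf k(\delta))\ge q_2$, so $\mathbf k(\delta)$ is locked. If $c\ge c_t$, then $P_tu'_+(c)\le q_1$. If $0<c<c_t$, then $P_tu'_+(c)\ge P_tu'_-(c_t)\ge q_2$. Hence, along $\mathbf k(\delta)$,
$$\left|\log\frac{P_tu'_+(c)}q\right|\ge\varepsilon\qquad\text{for all }t\ge0\text{ and all }c>0.\tag{5}$$

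Let $\sigma=1$ if $\omega=\infty$, and $\sigma=-1$ if $\omega=0$. By Lemma 2, $\theta=\sigma\log(\delta A)$ is positive on $E'$. Let $\Theta$ be the image of $E'\cap[\delta_1,\delta_2]$ under this change of variable, and define
$$r_t(\theta)=\sigma\log\frac{F'(k_t(\delta))}A,\qquad S=\left\{\sigma\log\frac q{Au'_+(c)}\ \middle|\ c>0\right\}.$$
We verify the hypotheses of Proposition 1.

- We have $x_t(\theta)=\sigma\log(P_t/A)$, so (5) says that $|x_t(\theta)-s|\ge\varepsilon$ for all $s\in S$.
- The set $S$ is unbounded above. This follows from (U) if $\omega=0$, and from Lemma 2 if $\omega=\infty$.
- The intervals $[k_t(\delta_1),k_t(\delta_2)]$ lie in $N_\omega$, contain $k_t(\delta)$, and tend to $\omega$. Hence $\sup|r_t|\to0$.
- Since $k_t(\delta)$ is monotone in $\delta$, $\operatorname{Var}r_t$ is at most the variation of $\log F'$ on $[k_t(\delta_1),k_t(\delta_2)]$. This is finite and tends to zero.

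Thus $\Theta$ has null closure, and so does $E'\cap[\delta_1,\delta_2]$. ∎

In the concave case, we recover the differentiability in Theorem 1 without its hypothesis on $u$.

**Corollary 1.** Suppose that $F$ is concave. For all admissible $\delta$ outside a thin set, $V_\delta$ is $C^1$ on $(0,\infty)$, and every monotone solution satisfies
$$V_\delta'(k_0)=\sup_{t\ge0}P_tu'_+(c_t)=\inf_{t\ge0}P_tu'_-(c_t).$$

**Proof.** The function $V_\delta$ is concave, because convex combinations of feasible paths are feasible and the objective is concave. For $\delta\notin E$ it is also regular everywhere, and hence $C^1$. Proposition 4 gives $\alpha(\mathbf k)\le V_\delta'(k_0)\le\beta(\mathbf k)$, and a monotone solution is not locked. ∎

| | Kinks of $u$ | Nonconcave $F$ | Admissible $\delta$ covered | Conclusion |
|---|---|---|---|---|
| Theorem 1 | no | no | all | $C^1$ |
| Inclusion (1) | yes | no | all | a bound on $\partial^\circ V_\delta$ |
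| Corollary 1 | yes | no | all but a thin set | $C^1$ |
| Theorem 2 | yes | yes | all but a thin set | regular, exact $\partial^\circ V_\delta$ |

*Table 1: Envelope theorems for problem (2).*

### 3.3 Application to Economic Models

We now determine the exceptional discount factors in two standard models. The first is the neoclassical model with a positive steady state.

**Theorem 3.** Suppose that $F$ is concave and that
$$\lim_{k\to\infty}F'(k)<1/\delta<\lim_{k\downarrow0}F'(k).$$
Then $V_\delta$ is $C^1$ on $(0,\infty)$ if and only if $u$ is differentiable at $F(k^*)-k^*$ for every $k^*$ with $\delta F'(k^*)=1$.

**Proof.** If $u$ is differentiable at these points, then all three cases of Lemma 2 are impossible. Hence $\delta\notin E$, and $V$ is $C^1$.

Conversely, let $\delta F'(k^*)=1$ and $c^*=F(k^*)-k^*$. Concavity gives $F(k^*)\ge k^*/\delta$, so $c^*>0$. Let $p$ be any supergradient of $u$ at $c^*$. Every feasible path satisfies
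$$c_t-c^*\le(k_t-k^*)/\delta-(k_{t+1}-k^*).$$
Therefore
$$\sum_{t=0}^T\delta^t\big(u(c_t)-u(c^*)\big)\le\frac p\delta(k_0-k^*)+p\delta^Tk^*.$$
It follows that $V(k)\le u(c^*)/(1-\delta)+(p/\delta)(k-k^*)$, and the constant path gives equality at $k^*$. Thus $p/\delta$ is a supergradient of $V$ at $k^*$. If $c^*$ is a kink of $u$, then $k^*$ is a kink of $V$. ∎

For strictly concave $F$, the differentiability of $V_\delta$ on the whole half-line is thus decided by $u$ at a single point. For instance, if $F(k)=\sqrt k$, this point is $c^*(\delta)=\delta/2-\delta^2/4$, which is strictly increasing in $\delta$. Given any sequence $(\delta_n)_{n\geq1}$ in $(0,1)$, take
$$u(c)=\log c+\sum_{n\geq 1}2^{-n}\min\{c,c^*(\delta_n)\}.$$
Then $V_\delta$ fails to be $C^1$ exactly when $\delta$ is one of the $\delta_n$. Hence the countability assertion of Theorem 2 is best possible.

The second model is the AK model, which includes the cake-eating problem $A=1$.

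**Theorem 4.** Let $F(k)=Ak$ and $\delta A\ne1$, and put $\tau=1/|\log(\delta A)|$. Then $V_\delta$ is $C^1$ on $(0,\infty)$ if and only if, for every $\bar c>0$, the following set is dense modulo one:
$$\{\tau\log u'_+(c)\mid c>\bar c\}\ \text{ if }\delta A>1,\qquad\{\tau\log u'_+(c)\mid 0<c<\bar c\}\ \text{ if }\delta A<1.$$

**Proof.** A nonnegative consumption stream is feasible from $k$ if and only if $\sum_tA^{-t-1}c_t\le k$, and solutions satisfy this with equality. Here $P_t=A(\delta A)^t$.

Let $\mathbf k$ be a solution and let $\alpha(\mathbf k)\le q\le\beta(\mathbf k)$. For any stream $(b_t)$,
$$\delta^t\big(u(b_t)-u(c_t)\big)\le qA^{-t-1}(b_t-c_t).$$
Summing shows that $q$ is a supergradient of the concave function $V$ at $k_0$. Together with Proposition 4, this gives
$$[V'_+(k_0),V'_-(k_0)]=[\alpha(\mathbf k),\beta(\mathbf k)].\tag{6}$$

Assume that $\delta A>1$. Since $\alpha(\mathbf k)<\infty$ and $P_t\to\infty$, we have $u'_+(c)\to0$ as $c\to\infty$. The supergradients of $V$ at points of $(0,\infty)$ form an interval. By (3) and (6), this interval is closed under division by $\delta A$, so it contains all sufficiently small $q>0$. With $z=\tau\log(q/A)$, condition (5) reads
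$$|\tau\log u'_+(c)-(z-t)|\ge\tau\varepsilon\qquad\text{for all integers }t\ge0\text{ and all }c>0.\tag{7}$$

If $V$ has a kink, then (6) gives a locked solution. As in the proof of Theorem 2, (5) holds for some $q$ and $\varepsilon>0$. By (7), the numbers $\tau\log u'_+(c)$ with $c$ large avoid an arc around $z$ modulo one.

Conversely, suppose that for $c>\bar c$ these numbers avoid an arc around some $z$ modulo one. Subtracting a large integer from $z$, we may assume that $z<\tau\log u'_+(\bar c)-1$, and that $q=Ae^{z/\tau}$ is a supergradient of $V$ at some $k_0$. Then (7), and hence (5), holds for some $\varepsilon>0$.

Take a solution from $k_0$. By (6),
$$P_tu'_+(c_t)\le q\le P_tu'_+(c)\qquad\text{for }0<c<c_t.$$
Applying (5) and letting $c\uparrow c_t$, we get $P_tu'_+(c_t)\le qe^{-\varepsilon}$ and $P_tu'_-(c_t)\ge qe^\varepsilon$ for all $t$. By (6), $k_0$ is a kink of $V$.

If $\delta A<1$, the argument is symmetric. All sufficiently large $q$ are supergradients of $V$, the term $z-t$ in (7) becomes $z+t$, and (U) gives $\tau\log u'_+(c)\to\infty$ as $c\downarrow0$. ∎

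This criterion identifies the kind of small set that occurs in the AK model.

**Corollary 2.** Let $F(k)=Ak$. Let $\mathcal T(u)\subset\mathbb R/\mathbb Z$ consist of the numbers $1/|\log(\delta A)|$ modulo one, where $\delta\ne1/A$ is admissible and $V_\delta$ is not $C^1$.

1. For every $u$, the set $\mathcal T(u)$ is covered by countably many H-sets.
2. For every H-set $H$, there is a bounded piecewise linear $u$ satisfying (U) with $H\subset\mathcal T(u)$.

**Proof.** For part 1, we treat the cases $\delta A>1$ and $\delta A<1$ separately, omitting a case if it contains no admissible $\delta$. Choose points $a_j$ tending to $\infty$ in the first case and to $0$ in the second. Then $s_j=|\log u'_+(a_j)|\to\infty$. After passing to a subsequence, the integers $n_j=\lfloor s_j\rfloor$ are positive and strictly increasing, and $s_j-n_j$ converges to some $\gamma$. These choices do not depend on $\delta$.

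If $V_\delta$ is not $C^1$, then by Theorem 4 the numbers $s_j\tau$ eventually avoid an arc modulo one. Since $n_j\tau=s_j\tau-\gamma\tau+o(1)$, there are an index $j_0$ and an open arc with rational endpoints that contains no $n_j\tau$ with $j\ge j_0$. Each choice of index and arc defines an H-set, and there are countably many choices.

For part 2, let $(n_j)$ be the sequence in the definition of $H$, and put $a_j=\sum_{i\ge j}2^{-i}e^{-n_i}$. Let $u$ be continuous with $u(0)=0$, and for $j\ge1$ let it have
$$\text{slope }e^{n_j}\text{ on }[a_{j+1},a_j],\qquad\text{slope }e^{-n_j}\text{ on }[a_1+j-1,a_1+j].$$
This function is bounded and satisfies (U), so every $\delta$ is admissible. By Theorem 4, for $\delta A\ne1$,
$$V_\delta\text{ is }C^1\iff(n_j\tau)_{j\ge1}\text{ is dense modulo one}.\tag{8}$$
Thus every discount factor whose $\tau$ lies in $H$ modulo one is exceptional. If $A\ge1$, then $\tau$ takes every positive value, and part 2 follows.

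If $A<1$, then $\tau$ ranges only over $(0,1/|\log A|)$. In this case, the inclusion in part 2 is to be read for those points of $H$ that are represented in this range, since no other point corresponds to a discount factor. ∎

Two choices of $(n_j)$ in (8) are instructive.

- If $n_j=j$, then for $\delta A\ne1$ the value function is $C^1$ exactly when $\log(\delta A)$ is irrational.
- If $n_j=2^j$, the exceptional discount factors have Hausdorff dimension one in every subinterval of $(0,1)$. Indeed, suppose that the binary digits of $\tau$ equal $1$ at all sufficiently late positions divisible by $m$. Then $2^j\tau$ eventually avoids $(0,2^{-m})$ modulo one. Such $\tau$ form a set of dimension $1-1/m$ in every interval.

The second example shows that the measure-zero conclusion of Theorem 2 cannot be improved to any dimension bound below one.

Finally, three examples mark the limits of the result.

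- **Kinks of the technology survive.** If $F$ is concave, then $V_\delta=\Phi\circ F$, where the value of current output $\Phi$ is concave and strictly increasing. By the one-sided chain rule, a kink of $F$ is a kink of $V_\delta$ for every $\delta$.
- **The Inada condition is needed.** Let $F(k)=k$ and $u(c)=\min\{2c,c+1\}$. For every $\delta$, the value function has left derivative $2$ and right derivative $\max\{1,2\delta\}$ at $k=1$.
- **The result fails with two state variables.** Add a stock of land $\ell$ that is constant over time, and let output be $\sqrt{k\ell}$. Steady-state consumption is $\ell(\delta/2-\delta^2/4)$. If $u$ has a kink, then for every $\delta$ some $\ell$ places this consumption at the kink. By Theorem 3, the value function of $(k,\ell)$ is not $C^1$ for any $\delta$.

## 4 Conclusion

In the one-sector growth model, differentiability of the utility function can be removed from the envelope theorem at the cost of a null and meager set of discount factors. That set can be an arbitrary countable set in the neoclassical model, and can have dimension one in the AK model. The bounded variation conditions are automatic for concave technologies. We do not know whether they can be dropped for nonconcave ones.

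## Appendix A: Proofs of the Propositions

### A.1 Proof of Proposition 1

Put $L=2b(b+1+\varepsilon)$ and $\kappa=\varepsilon a/(2L)\in(0,1)$. We show that
$$|\bar\Theta\cap I|\le(1-\kappa)|I|$$
for every interval $I\subset[a,b]$. The Lebesgue density theorem then gives $|\bar\Theta|=0$.

Take a large $s\in S$, and put $T=2s/a$. Divide $I$ into closed intervals $B$ of length $L/s$ and one shorter remainder. Call $B$ good if
$$\sum_{j\le T}\operatorname{Var}(r_j|_{B\cap\Theta})<\varepsilon/2.$$
At most $(2/\varepsilon)\sum_{j\le T}\operatorname{Var}r_j=o(s)$ intervals are not good. Their total length, together with the remainder, tends to zero as $s\to\infty$ in $S$. It therefore suffices to find, in each good $B$, an open interval of length at least $\kappa|B|$ that misses $\Theta$.

This is trivial if $B\cap\Theta=\emptyset$. Otherwise, choose $\theta_0\in B\cap\Theta$ and define
$$\tilde x_t(\theta)=t\theta+\sum_{j=0}^tr_j(\theta_0).$$
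For $t\le T$, we have $|\tilde x_t-x_t|<\varepsilon/2$ on $B\cap\Theta$.

Let $\theta^-$ be the left endpoint of $B$, and let $t$ be the largest integer with $\tilde x_t(\theta^-)\le s-\varepsilon/2$. Since $\sup|r_j|\to0$, we have $t=s/\theta^-+o(s)$, uniformly in $B$ and $\theta_0$. For large $s$, it follows that $s/(2b)\le t\le T$ and $\sup|r_{t+1}|\le1$. The maximality of $t$ then gives
$$\tilde x_t(\theta^-)>s-\varepsilon/2-(b+1).$$

Across $B$, the affine function $\tilde x_t$ increases by $tL/s\ge b+1+\varepsilon$. Hence $B$ contains the whole interval $\{\theta\mid|\tilde x_t(\theta)-s|<\varepsilon/2\}$. This interval misses $\Theta$, because a point of $\Theta$ in it would satisfy $|x_t(\theta)-s|<\varepsilon$. Its length is $\varepsilon/t\ge\varepsilon a/(2s)=\kappa|B|$. ∎

### A.2 Proof of Proposition 2

*Part 1.* The feasible paths with $k_0\le K$ form a closed subset of $\prod_t[0,F^t(K)]$, which is compact. By admissibility and Fatou's lemma, the objective is upper semicontinuous on this set. Hence solutions exist. Additional initial capital can be consumed at once, so $V$ is strictly increasing. In particular, no solution has zero consumption at all dates.

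If $u(0)=-\infty$, then $c_t>0$ because $V$ is finite. Let $u(0)$ be finite, and suppose that some consumption vanishes. Then, for some $t$, exactly one of $c_t$ and $c_{t+1}$ is zero. Move $k_{t+1}$ by a small amount $h$, downward if $c_t=0$ and upward if $c_{t+1}=0$.

The zero consumption becomes at least a fixed positive multiple of $h$. When $k_{t+1}=0$, this uses $\liminf_{k\downarrow0}F'(k)>0$, which follows from (B$_0$). The loss at the other date is $O(h)$. By (U), the change is profitable for small $h$, a contradiction. Thus $c_t>0$, and hence $k_t>0$, for all $t$. Tails are optimal, since otherwise they could be replaced by better ones.

*Part 2.* For a solution $\mathbf k$ and $x$ near $k_0$, we have $V(x)\ge u(F(x)-k_1)+\delta V(k_1)$, because $c_0>0$. Hence $V$ is lower semicontinuous. The claim follows from compactness and the upper semicontinuity of the objective.

*Part 3.* By parts 1 and 2, there is $m>0$ such that $c_0\ge m$ for all solutions starting in a given compact interval $[a,b]\subset(0,\infty)$. Let $a\le x<y\le b$ and $D=F(y)-F(x)\le m/2$. Changing only the initial consumption of solutions from $x$ and from $y$ gives
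$$u'_-(F(b))\,D\le V(y)-V(x)\le u'_+(m/2)\,D.$$
Since $F'$ is continuous and positive on $[a,b]$, the claim follows by subdivision.

*Part 4.* Let $\mathbf k,\mathbf k'$ be feasible paths with positive consumption. Let $\underline{\mathbf k},\bar{\mathbf k}$ be their minimum and maximum, with consumptions $\underline c_t,\bar c_t$.

If $(k_t-k'_t)(k_{t+1}-k'_{t+1})\ge0$, then $\underline c_t,\bar c_t$ are $c_t,c'_t$ in some order. Otherwise, since $F$ is increasing, both lie between $c_t$ and $c_t'$, and their sum is $c_t+c'_t$. In either case the new paths are feasible, with positive consumption, and concavity gives
$$u(\underline c_t)+u(\bar c_t)\ge u(c_t)+u(c'_t).\tag{9}$$
If $\mathbf k,\mathbf k'$ are solutions, the objective values of the new paths therefore sum to at least $V(k_0)+V(k_0')=V(\underline k_0)+V(\bar k_0)$. Hence both are solutions.

Let $g(x)$ be the largest $k_1$ among solutions from $x$, which exists by part 2. Taking maxima of solutions shows that $g$ is nondecreasing, so $(g^t(x))_t$ is monotone. A path that follows $g$ for $n$ periods and then follows any solution is optimal. Letting $n\to\infty$ and using part 2, we conclude that $(g^t(x))_t$ is a solution. ∎

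### A.3 Proof of Proposition 3

Use the notation of (9), and put
$$d_t=u(c_t)-u(\underline c_t),\qquad d'_t=u(\bar c_t)-u(c'_t),\qquad\lambda=\delta'/\delta>1.$$
By (9), $d_t\le d'_t$. Since $\delta'$ is admissible and $\mathbf k'$ has finite value, $\sum_t(\delta')^t\max\{d'_t,0\}<\infty$. The sums $\Delta_n=\sum_{t\ge n}\delta^td_t$ are therefore well defined and less than $+\infty$. The optimality of the tails of $\mathbf k$ gives
$$\Delta_n\ge\delta^n\big(V_\delta(k_n)-V_\delta(\underline k_n)\big)\ge0.\tag{10}$$

Summation by parts yields
$$\sum_{t=0}^T(\delta')^td_t=\Delta_0+\sum_{n=1}^T(\lambda^n-\lambda^{n-1})\Delta_n-\lambda^T\Delta_{T+1}.$$
Moreover, $0\le\lambda^T\Delta_{T+1}\le\sum_{t>T}(\delta')^t\max\{d'_t,0\}\to0$. Hence
$$V_{\delta'}(\bar k_0)-V_{\delta'}(k'_0)\ge\sum_{t=0}^\infty(\delta')^td'_t\ge\Delta_0+\sum_{n=1}^\infty(\lambda^n-\lambda^{n-1})\Delta_n.$$

On the other hand, the two maximizing properties and (10) give
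$$V_{\delta'}(\bar k_0)-V_{\delta'}(k'_0)\le q(\bar k_0-k'_0)=q(k_0-\underline k_0)\le V_\delta(k_0)-V_\delta(\underline k_0)\le\Delta_0.$$
All inequalities in the last two displays are therefore equalities. The uniqueness of the maximizer gives $\underline k_0=k_0$. For $n\ge1$ we obtain $\Delta_n=0$, so $\underline k_n=k_n$ by (10) and the strict monotonicity of $V_\delta$. ∎

### A.4 Proof of Proposition 4

Fix $t$. Starting from $k_0+h$, consume $c_0,\dots,c_{t-1}$, move to $k_{t+1}$ at date $t+1$, and follow $\mathbf k$ afterwards. By Proposition 2, this is feasible for small $h$ of either sign. Consumption at date $t$ is $c_t+\delta^{-t}P_th+o(h)$. Thus
$$V(k_0+h)-V(k_0)\ge\delta^t\big[u\big(c_t+\delta^{-t}P_th+o(h)\big)-u(c_t)\big].$$
Divide by $h$, let $h\to0$ from each side, and take the supremum or infimum over $t$. This gives the two inequalities.

Part 3 of Proposition 2 now implies $\alpha(\mathbf k)<\infty$ and $\beta(\mathbf k)>0$. The terms $t=0$ give $\alpha(\mathbf k)>0$ and $\beta(\mathbf k)<\infty$.

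If $k_t=k_{t+1}$, then $V(k_t)=u(c_t)+\delta V(k_t)$, so the constant path at $k_t$ is a solution. For that path, $P_s=F'(k_t)(\delta F'(k_t))^s$. The bounds $\alpha<\infty$ and $\beta>0$ force $\delta F'(k_t)=1$. ∎
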